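\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\krk}[1]{\text{K-rank}_{#1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hd}{\hat\delta}
\newcommand{\htau}{\hat\tau}

\title{An Optimal Robust Kruskal Theorem\\ with Applications to Polynomial Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhaskara, Charikar and Vijayaraghavan showed that a rank-$R$ tensor decomposition satisfying a robust Kruskal condition is approximately unique among bounded decompositions. Their error bound is a large polynomial in the rank, the dimensions and the conditioning parameters $\tau_j$. For order $\ell$ it scales with the noise $\eps$ only as $\eps^{2^{-\ell}}$.

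We prove the optimal form of this theorem. In order three, every competing sum of $R$ rank-one tensors, bounded or not, agrees with the given decomposition up to a total error of $25\sqrt R\,\tau_1\tau_2\tau_3\,\eps$, provided this quantity is at most a quarter of the smallest weight. An explicit example matches the bound up to an absolute constant, simultaneously in $R$, $\tau_1,\tau_2,\tau_3$ and $\eps$. In order $\ell$ the error is $O(\ell^{3/2}\sqrt R\,\tau_1\cdots\tau_\ell\,\eps)$, and the exponents of $\eps$ and of every $\tau_j$ are optimal. At the price of a fixed power of $R$, the result holds in arbitrary normed spaces. As a consequence, discrete multi-view mixtures that satisfy the robust Kruskal condition are identifiable from a number of samples that is linear in the alphabet size and quadratic in the inverse accuracy, for any number of views.
\end{abstract}

\section{Introduction}

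Many latent variable models are shown to be identifiable by writing a moment tensor as a sum of rank-one terms, one for each hidden state, and invoking Kruskal's uniqueness theorem \cite{Kru77,AMR09}. With finitely many samples the tensor is known only approximately, so one has to know how far the terms can move when the tensor moves. Bhaskara, Charikar and Vijayaraghavan \cite{BCV14} gave the first polynomial bound that is valid in the whole range of Kruskal's theorem, including the case where the rank exceeds all the dimensions.

The sample complexity of the resulting estimators is governed by the square of this bound, so its precise form matters. In this work we determine it.

\subsection{Tensors and their Decompositions}

Let $T=\sum_{r=1}^R A_r\otimes B_r\otimes C_r$, where all vectors have length at most $1$. Suppose that every $k_A$ columns of $A$ form a matrix whose least singular value is at least $1/\tau_A$, and similarly for $B$ and $C$. The \emph{robust Kruskal condition} is $k_A+k_B+k_C\ge 2R+2$. The main theorem of \cite{BCV14} says that, under this condition, any \emph{bounded} $R$-term decomposition of a tensor within distance $\eps$ of $T$ is close to the given one. If one follows the constants through that proof for vectors in the unit ball of $\R^n$, the noise is amplified by about $n^2R^{10}(\tau_A\tau_B\tau_C)^6$. For order $\ell$, the theorem stated there needs noise below $(\eps'/R)^{2^\ell}$ to guarantee accuracy $\eps'$.

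We remove the boundedness assumption, the dependence on the dimension, and the exponent $2^\ell$, and we identify the true amplification factor.

\medskip
\noindent\textbf{Informal Theorem. }{\it Under the robust Kruskal condition, noise $\eps= c\,\eps'/(\sqrt R\,\tau_A\tau_B\tau_C)$ forces every $R$-term decomposition to be $\eps'$-close to the given one, for all $\eps'<1$. Apart from the absolute constant $c$, no larger noise level has this property.}

\medskip
\noindent\textbf{Informal Theorem. }{\it For order $\ell$, noise $\eps=c\,\eps'/(\ell^{3/2}\sqrt R\,\tau_1\cdots\tau_\ell)$ suffices. The dependence on $\eps'$ and on each $\tau_j$ is optimal.}

\medskip
\noindent\textbf{Where is the difficulty?} A first-order perturbation analysis controls only those decompositions that are already known to be near the given one. A global argument has to handle competitors with huge, nearly cancelling terms. It also has no room to spare. Each time one intersects two subspaces that are known only approximately, or treats a nearly vanishing term as an error, one expects to lose a factor $\tau_j$. The optimal bound allows just one such factor per mode.

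\subsection{Latent Variable Models}

In a multi-view mixture, a hidden state $r\in[R]$ is drawn with probability $w_r\ge\gamma$, and then $\ell$ observations in $[n]$ are drawn independently from distributions that depend on $r$. Under the robust Kruskal condition, the sample bound of \cite{BCV14} for accuracy $\eta$ is a polynomial in $n$ and $1/\eta$ whose degree is exponential in $\ell$.

\medskip
\noindent\textbf{Informal Theorem. }{\it Under the same condition, all parameters can be estimated to within $\eta$ in total variation from $R^{O(1)}\,\ell n\,(\tau_1\cdots\tau_\ell)^2/(\gamma\eta)^2$ samples, where the exponent of $R$ is an absolute constant.}

\medskip
For mixtures of $R$ product distributions on $2R-1$ bits with separation $\zeta$, this shows that the exponent of $1/\zeta$ in the sample complexity is exactly $4R-2$. Our results concern identifiability, and we make no claim about running time.

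\subsection{Overview of Techniques}

\paragraph{Exact cancellation.} Until we have proved that a competing term is bounded, we never estimate it. We only apply linear maps that annihilate it. This is why no boundedness assumption is needed.

\paragraph{Matching the terms.} As in \cite{Kru77,BCV14}, the span of any $k-1$ competing columns in a mode of Kruskal rank $k$ is close to $k-1$ true columns. This defines a map $f$ on the $(k-1)$-subsets of $[R]$. We show that $f$ is injective by pairing a left null vector for one subset with a right null vector for another. We then show that $f$ maps the supersets of a $(k-2)$-set to the supersets of a $(k-2)$-set. Here we avoid intersecting subspaces: we look at the longest vector near each of several lines, and lose only a factor $3$. After that, a purely combinatorial argument shows that $f$ comes from a permutation.

\paragraph{The factor $\sqrt R$.} Once the terms are matched, we estimate whole blocks of coordinates at a time in Frobenius norm, so that the noise is not counted again for each coordinate. Kruskal's condition guarantees that a single block can cover more than half of the relevant indices.

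\subsection{Related Work}

Kruskal's theorem was extended to higher orders by Sidiropoulos and Bro \cite{SB00}, and Derksen \cite{Der13} showed that its inequality cannot be relaxed. Weaker hypotheses of other kinds appear in \cite{DL13,LP23}. Recently Blomenhofer and Lovitz \cite{BL26} proved that border rank equals rank under Kruskal's condition, and Sivan \cite{Siv26} gave a polynomial time decomposition algorithm in an algebraic model. These theorems are about exact tensors.

Sharper perturbation bounds than those of \cite{BCV14} are available in special cases: when two factor matrices have full column rank \cite{GVX14,BCMV14,EDL22}, for nearly orthogonal factors \cite{AY23}, and for mixtures with at least $2R-1$ views \cite{GJMRS24,LyY25}. The condition number studied in \cite{BV18} describes the first-order behaviour near a given decomposition. In the full range of Kruskal's condition, the best global bound that we know of is still the one in \cite{BCV14}.

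We use several ideas from earlier proofs. Removing terms by projections in two modes is used in \cite{Rho10,BCV14}. In the exact setting, \cite{BL26} counts the spans of $k-1$ columns to obtain a bijection, and then descends to single columns by a counting argument related to the sunflower lemma of \cite{BCV14}. Section~\ref{sec:perm} has this outline; the new parts are the noise-tolerant Lemmas~\ref{lem:inj} and~\ref{lem:star}. The reduction to order three is that of \cite{SB00}. It needs a quantitative bound for Khatri--Rao products, of the kind found in \cite[Lemma A.4]{BCV14} and \cite{LuY26}, and we include a short proof of the version we use. Our second lower bound is the classical moment matching construction, as used for instance in \cite{RSS14}.

\section{Some preliminaries and our results}

\subsection{Notation and Preliminaries}

All spaces are real. For a matrix $A$, we write $A_r$ for its $r$th column, $A_S$ for the submatrix of columns indexed by $S$, and $\spn A_S$ for their span. An unadorned norm is the Euclidean norm of a vector or the operator norm of a linear map, and $\norm{\cdot}_F$ is the Frobenius norm. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. Applying a linear map $P$ to one mode of a tensor multiplies the Frobenius norm by at most $\norm P$.

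\begin{definition}[Robust Kruskal rank \cite{BCV14}]
For a matrix $A$ with $R$ columns, $\krk{\tau}(A)$ is the largest $k\le R$ such that $\sigma_k(A_S)\ge1/\tau$ for all $S$ of size $k$.
\end{definition}

The same inequality for the least singular value then holds for smaller sets. Also, every column is at distance at least $1/\tau$ from the span of any $k-1$ others.

\begin{definition}[Robust Kruskal decomposition]\label{def:rk}
A decomposition
\begin{equation}\label{eq:T}
T=\sum_{r=1}^R T_r,\qquad T_r=w_r\,U^{(1)}_r\otimes\dots\otimes U^{(\ell)}_r,
\end{equation}
is \emph{$(\tau_1,\dots,\tau_\ell;\gamma)$-Kruskal} if all $U^{(j)}_r$ have length at most $1$, all $|w_r|\ge\gamma>0$, and there are integers $k_j\ge1$ with
\[
\krk{\tau_j}(U^{(j)})\ge k_j\qquad\text{and}\qquad \sum_{j=1}^\ell k_j\ge 2R+\ell-1 .
\]
Throughout, $\kappa=\tau_1\cdots\tau_\ell$ and $W=\diag(w)$.
\end{definition}

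These conditions imply $R\ge2$, $\ell\ge3$ and $\tau_j\ge1$. For $\ell=3$ we call the factor matrices $A,B,C$.

\begin{definition}[Competitor]
A \emph{competitor} is a sum $T'=\sum_{r=1}^R T'_r$ of tensors of rank at most one, with no further restriction. Its \emph{error} is
\[
\err=\min_{\pi}\Big(\sum_{r=1}^R\norm{T_r-T'_{\pi(r)}}_F^2\Big)^{1/2},
\]
where $\pi$ ranges over the permutations of $[R]$.
\end{definition}

\subsection{Our Results}

\begin{theorem}[Optimal robust uniqueness]\label{thm:three}
Let $T=\sum_r w_rA_r\otimes B_r\otimes C_r$ be $(\tau_A,\tau_B,\tau_C;\gamma)$-Kruskal. Let $T'$ be a competitor with
\[
\norm{T-T'}_F\le\eps\le\frac{\gamma}{100\sqrt R\,\kappa}.
\]
Then
\[
\err\le 25\sqrt R\,\kappa\,\eps .
\]
Moreover, after renumbering we can write $T'_r=\tilde w_r\tilde A_r\otimes\tilde B_r\otimes\tilde C_r$, where $|\tilde w_r-w_r|\le12\kappa\eps$ for all $r$ and
\begin{equation}\label{eq:factors}
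\norm{(\tilde A-A)W}_F^2+\norm{(\tilde B-B)W}_F^2+\norm{(\tilde C-C)W}_F^2\le 27R\,(\kappa\eps)^2 .
\end{equation}
\end{theorem}

To compare with \cite[Theorem 2.6]{BCV14}, suppose that there are no weights and that the columns of $A,B,C$ have lengths at most $\rho_A,\rho_B,\rho_C$. Apply Theorem~\ref{thm:three} to $A/\rho_A$, $B/\rho_B$, $C/\rho_C$ with all weights equal to $\rho_A\rho_B\rho_C$. It says that for $\eps'\le1$ and
\[
\eps=\frac{\eps'}{100\sqrt R\,\tau_A\tau_B\tau_C},
\]
every $\eps$-close decomposition with factors $A',B',C'$ satisfies $\norm{\Lambda_A\Lambda_B\Lambda_C-I}_F\le\eps'$ and $\norm{A'\Lambda_A^{-1}-A\Pi}_F\le\rho_A\eps'$ (similarly for $B$ and $C$), for a permutation matrix $\Pi$ and diagonal matrices $\Lambda_A,\Lambda_B,\Lambda_C$. We put the scaling on $A'$ because its columns may now be arbitrarily long. If they have length at most $\rho'_A$, then $\norm{\Lambda_A}\le\rho'_A\tau_A$ by the normalization used in the proof, and the statement of \cite{BCV14} follows.

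\begin{theorem}[Higher orders]\label{thm:gen}
Let \eqref{eq:T} be $(\tau_1,\dots,\tau_\ell;\gamma)$-Kruskal, and put $\kappa_\ell=(\ell/3)^{3/2}\kappa$. Every competitor with $\norm{T-T'}_F\le\eps\le\gamma/(100\sqrt R\,\kappa_\ell)$ has
\[
\err\le25\sqrt R\,\kappa_\ell\,\eps .
\]
\end{theorem}

The individual factors are also recovered at a linear rate. Indeed, the sine of the angle between the $j$th factors of $T_r$ and $T'_r$ is at most $\norm{T_r-T'_r}_F/\norm{T_r}_F$, as one sees by projecting mode $j$ orthogonally to the factor of $T'_r$.

\begin{theorem}[Optimality]\label{thm:lower}\leavevmode
\begin{enumerate}[(a)]
\item For all $R\ge3$ and $\tau_A,\tau_B,\tau_C\ge4$, there is a $(\tau_A,\tau_B,\tau_C;\gamma)$-Kruskal decomposition with the following property. For every $0<\eps\le\gamma/(\sqrt R\,\kappa)$, some competitor has
\[
\norm{T-T'}_F=\eps\qquad\text{and}\qquad\err\ge\tfrac1{400}\sqrt R\,\kappa\,\eps .
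\]
\item For every $R\ge2$ there is $c_R>0$ such that the following holds. Let $2\le k_j\le R$ satisfy $\sum_jk_j=2R+\ell-1$, and let $\tau_j\ge1/c_R$. Then there is a $(\tau_1,\dots,\tau_\ell;\gamma)$-Kruskal decomposition with these $k_j$ that has, for all small $\eps>0$, a competitor with $\norm{T-T'}_F=\eps$ and $\err\ge c_R\,\kappa\,\eps$.
\end{enumerate}
\end{theorem}

The value of $\gamma$ here is immaterial, by scaling.

For statistical purposes the Frobenius norm is often not the natural one. Given normed spaces $X_1,\dots,X_\ell$, the \emph{injective norm} of $Z\in X_1\otimes\dots\otimes X_\ell$ is
\[
\norm Z_\vee=\sup\big\{|(x_1\otimes\dots\otimes x_\ell)(Z)|\ :\ x_j\in X_j^*,\ \norm{x_j}_{X_j^*}\le1\big\}.
\]
For Euclidean spaces this is the spectral norm. For $L_1$ spaces it is at most the $L_1$ norm.

\begin{theorem}[Arbitrary norms]\label{thm:norms}
Let $T$ be as in \eqref{eq:T}, with $|w_r|\ge\gamma>0$ and each $U^{(j)}_r$ in the unit ball of a normed space $X_j$. Let $1\le k_j\le R$ satisfy $\sum_jk_j\ge2R+\ell-1$. Suppose that each $U^{(j)}_r$ is at distance at least $1/\tau_j$ from the span of any $k_j-1$ other vectors $U^{(j)}_s$. If a competitor has $\norm{T-T'}_\vee\le\eps\le\gamma/(800R^5\kappa)$, then after renumbering
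\[
\sum_{r=1}^R\norm{T_r-T'_r}_\vee\le600R^7\kappa\,\eps .
\]
\end{theorem}

The powers of $R$ in this theorem do not depend on $\ell$, and we have not tried to optimize them.

\section{Uniqueness of Tensor Decompositions}

We prove Theorem~\ref{thm:three} in Sections~\ref{sec:three} and~\ref{sec:wrap}, assuming a permutation lemma whose proof is in Section~\ref{sec:perm}. Theorems~\ref{thm:gen} and~\ref{thm:norms} are deduced in Section~\ref{sec:higher}.

\subsection{Third Order Tensors}\label{sec:three}

By scaling we assume $\gamma=1$. Thus $\norm X\le\norm{XW}_F$ for any matrix $X$ with columns indexed by $[R]$; when the columns are indexed by a subset, $W$ denotes the corresponding diagonal block. By lowering the $k$'s we assume
\[
k_A+k_B+k_C=2R+2 .
\]
Each of the three is at most $R$, so each is at least $2$. Write $T'_s=A'_s\otimes B'_s\otimes C'_s$, and set
\[
\delta=\kappa\eps,\qquad \nu=\tau_A\tau_B\eps,\qquad \htau=\tau_C/0.99,\qquad \hd=\htau\nu=\delta/0.99 .
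\]
The hypothesis is $\sqrt R\,\delta\le1/100$. Since $R\ge2$, we have $\delta<0.0071$ and $\hd<0.0072$. The setting is symmetric in the three modes, so each statement below also holds with the modes permuted.

\begin{lemma}[Permutation lemma]\label{lem:perm}
The competing terms can be numbered so that
\begin{equation}\label{eq:adapted}
\dist(C_j,\spn C'_S)\ge1/\htau\qquad\text{whenever $|S|=k_C-1$ and $j\notin S$.}
\end{equation}
\end{lemma}

We call such a numbering \emph{adapted to $C$}.

\paragraph{Coordinates.} For $K\subseteq[R]$ of size $k_A$, let $\Phi_K$ be the pseudo-inverse of $A_K$. It takes values in $\R^K$, sends $A_r$ to $e_r$ for $r\in K$, vanishes on $(\spn A_K)^\perp$, and has norm at most $\tau_A$. Let $\Pi_K^\perp$ be the orthogonal projection onto $(\spn A_K)^\perp$, and put $\Psi_Kv=(\Phi_Kv,\ \tau_A\Pi_K^\perp v)$. Since $v=A_K\Phi_Kv+\Pi_K^\perp v$ is an orthogonal decomposition and $\norm{A_K}\le\sqrt{k_A}$, we have
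\begin{equation}\label{eq:psi}
\norm v/\sqrt{k_A}\le\norm{\Psi_Kv}\le\tau_A\norm v .
\end{equation}

\paragraph{Windows.} Let
\[
m=R-k_C+2=k_A+k_B-R,\qquad\text{so that}\quad 2\le m\le\min\{k_A,k_B\}.
\]
A \emph{window} is a pair $L\subseteq K\subseteq[R]$ with $|L|=m$ and $|K|=k_A$. Every $m$-set $L$ belongs to some window. The set $K'=L\cup([R]\setminus K)$ has size $k_B$. Let $P$ consist of the rows of $\Phi_K$ indexed by $L$, and let $Q$ consist of the rows of the pseudo-inverse of $B_{K'}$ indexed by $L$. Then $PA_r=0$ for $r\in K\setminus L$ and $QB_r=0$ for $r\notin K$. With $g_s=PA'_s$ and $h_s=QB'_s$, applying $P\otimes Q\otimes I$ to $T'$ gives
\begin{equation}\label{eq:window}
M:=\sum_{s=1}^Rg_s\otimes h_s\otimes C'_s=\sum_{j\in L}w_j\,e_j\otimes e_j\otimes C_j+E,\qquad\norm E_F\le\nu .
\end{equation}
We regard $M$ and $E$ as $L\times L$ matrices whose entries are vectors.

\begin{lemma}\label{lem:null}
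Fix a window and a set $S$ of size $k_C-1$. There is a nonzero $\alpha\in\R^L$ orthogonal to $g_s$ for all $s\notin S$, and every such $\alpha$ satisfies
\begin{equation}\label{eq:null}
\sum_{j\in L}\alpha_j^2w_j^2\dist(C_j,\spn C'_S)^2\le\norm{\alpha^TE}_F^2\le\nu^2\norm\alpha^2 .
\end{equation}
The same holds with $h_s$ in place of $g_s$ and $E\alpha$ in place of $\alpha^TE$.
\end{lemma}
\begin{proof}
There are only $R-|S|=m-1$ constraints on $\alpha$. By the left side of \eqref{eq:window}, every entry of $\alpha^TM$ lies in $\spn C'_S$. By the right side, its $j$th entry is $\alpha_jw_jC_j+(\alpha^TE)_j$. The argument for $h_s$ is the same.
\end{proof}

The next lemma shows that a numbering adapted to $C$ matches the columns in mode $A$.

\begin{lemma}\label{lem:block}
Let the numbering be adapted to $C$, and let $|K|=k_A$. Then $(\Phi_KA'_r)_r\ne0$ for all $r\in K$. Put $A^K_r=A'_r/(\Phi_KA'_r)_r$, and let $G$ and $H$ be the matrices with columns $\Phi_KA^K_r$ and $\tau_A\Pi_K^\perp A^K_r$, for $r\in K$. Then for every $L\subseteq K$ of size $m$,
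\[
\norm{(G_{LL}-I)W}_F\le1.1\,\delta\qquad\text{and}\qquad\norm{H_LW}_F\le1.1\,\delta,
\]
where $G_{LL}$ is the principal submatrix on $L$.
\end{lemma}
\begin{proof}
Work in the window $L\subseteq K$. Let $G'$ and $H'$ have columns $g_s$ and $\tau_A\Pi_K^\perp A'_s$, for $s\in L$. These are $G_{LL}$ and $H_L$ before the columns are normalized. For $i\in L$, the set $S_i=([R]\setminus L)+i$ has size $k_C-1$ and complement $L-i$.

\medskip\noindent\emph{Step 1: $G'$ is invertible.} Replace $P$ by the map $v\mapsto(Pv,\tau_A\Pi_K^\perp v)$. By \eqref{eq:psi} it still has norm at most $\tau_A$. It kills $A_r$ for $r\in K\setminus L$ and sends $A_j$ to $(e_j,0)$ for $j\in L$. So \eqref{eq:window} holds for this map too, with an error $\tilde E$ of norm at most $\nu$.

For $j\in L$ pick $i\in L-j$. By \eqref{eq:adapted} there is $z\perp\spn C'_{S_i}$ with $\iprod{z,C_j}=1$ and $\norm z\le\htau$. Contract the new identity with $e_j$ in the second mode and $z$ in the third, and divide by $w_j$. All competing terms outside $L$ vanish. Hence some combination of the columns of $\binom{G'}{H'}$ equals $(e_j+X_j,\,Y_j)$, where
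\[
|w_j|\,\norm{(X_j,Y_j)}\le\htau\,\norm{\tilde E(\cdot,e_j,\cdot)}_F .
\]
In matrix form, there is a square matrix $Z$ with $G'Z=I+X$ and $H'Z=Y$, and $\norm{XW}_F,\norm{YW}_F\le\hd$. As $\hd<1$, the matrix $G'$ is invertible and
\begin{equation}\label{eq:resid}
H'=Y(I+X)^{-1}G' .
\end{equation}

\noindent\emph{Step 2: $G'$ is nearly diagonal.} For $i\in L$, let $\alpha^i$ be given by Lemma~\ref{lem:null} for $S_i$. By \eqref{eq:null} and \eqref{eq:adapted},
\begin{equation}\label{eq:rows}
\sum_{j\in L-i}(\alpha^i_j)^2w_j^2\le\htau^2\norm{(\alpha^i)^TE}_F^2\le\hd^2\norm{\alpha^i}^2 .
\end{equation}
So $\alpha^i_i\ne0$, and we scale it to $1$. The vectors $\alpha^i$ are then the rows of a matrix $I+N$, where $N$ has zero diagonal. Summing the first inequality in \eqref{eq:rows} over $i$ gives
\[
\norm{NW}_F\le\htau\,\norm{(I+N)E}_F\le\hd\,(1+\norm{NW}_F),
\]
and so $\norm{NW}_F\le\hd/(1-\hd)$. It follows that $(I+N)^{-1}=I+N'$, where $N'=-(I+N)^{-1}N$ satisfies $\norm{N'W}_F\le\hd/(1-2\hd)$.

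By the choice of the $\alpha^i$, the matrix $D=(I+N)G'$ is diagonal, and by Step 1 it is invertible. Thus $G'=(I+N')D$ has a nonzero diagonal. Since every $r\in K$ lies in some $L$, this proves the first assertion. The matrix $G_{LL}$ is obtained by dividing each column of $I+N'$ by its diagonal entry. Therefore $\Delta=G_{LL}-I$ satisfies
\[
\norm{\Delta W}_F\le\frac{\norm{N'W}_F}{1-\norm{N'W}_F}\le\frac{\hd}{1-3\hd}\le1.1\,\delta .
\]

\noindent\emph{Step 3: the residual.} The relation \eqref{eq:resid} survives the scaling of columns. Hence
\[
H_LW=YW+Y(I+X)^{-1}(\Delta-X)W,
\]
and the Frobenius norm of this is at most $\hd+\hd\,(1.1\delta+\hd)/(1-\hd)\le1.1\,\delta$.
\end{proof}

\subsection{Wrapping up the proof}\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemma~\ref{lem:perm} gives a numbering adapted to each of the three modes.

\medskip\noindent\textbf{The three numberings agree.} Suppose that a competing term, with first factor $a'$, receives the number $r$ in the numbering adapted to $C$ and the number $r'\ne r$ in the numbering adapted to $B$. Choose $K\ni r,r'$ of size $k_A$. Lemma~\ref{lem:block}, applied with some $L\ni r,r'$, gives $|(\Phi_Ka')_{r'}|<|(\Phi_Ka')_r|$. The same lemma with $B$ and $C$ exchanged gives the reverse inequality. So these two numberings coincide, and by symmetry all three do. We fix this numbering from now on.

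\medskip\noindent\textbf{The columns are close.} Fix $K$ of size $k_A$. The matrices $G$ and $H$ of Lemma~\ref{lem:block} involve only mode $A$. So the bounds of that lemma hold for all $L\subseteq K$ of size $R-k_C+2$, and also for all $L\subseteq K$ of size $R-k_B+2$. These two sizes add up to $k_A+2$, so one of them is at least $k_A/2+1$. A uniformly random $L\subseteq K$ of that size contains a given index with probability at least $1/2$, and a given pair with probability at least $1/4$. Averaging the squared bounds gives
\begin{equation}\label{eq:allK}
\sum_{r\in K}w_r^2\,\norm{\Psi_K(A^K_r-A_r)}^2=\norm{(G-I)W}_F^2+\norm{HW}_F^2\le(4+2)(1.1\delta)^2\le9\delta^2 .
\end{equation}
By \eqref{eq:psi},
\begin{equation}\label{eq:allK2}
\sum_{r\in K}w_r^2\,\norm{A^K_r-A_r}^2\le9k_A\delta^2 .
\end{equation}
We define $B^K_r$ for $|K|=k_B$ and $C^K_r$ for $|K|=k_C$ in the same way, and they satisfy the corresponding bounds.

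\medskip\noindent\textbf{The weights are close.} Fix $r$. Choose three disjoint subsets of $[R]-r$ of sizes $R-k_A$, $R-k_B$ and $R-k_C$. This is possible because the sizes add up to $R-2$. Let $K_A,K_B,K_C$ be their complements in $[R]$. Put $\tilde A_r=A^{K_A}_r$, $\tilde B_r=B^{K_B}_r$, $\tilde C_r=C^{K_C}_r$, and define $\tilde w_r$ by $T'_r=\tilde w_r\tilde A_r\otimes\tilde B_r\otimes\tilde C_r$.

Every $s\ne r$ lies in at least two of $K_A,K_B,K_C$. Assign the true term $T_s$ to one of these modes and the competing term $T'_s$ to a different one. Let $G^\circ$ be the $K_A\times K_A$ matrix whose $s$th column is $\Phi_{K_A}A^{K_A}_s$ if $T'_s$ is assigned to mode $A$, and is $e_s$ otherwise. By \eqref{eq:allK}, $\norm{G^\circ-I}\le3\delta$. Let the functional $x$ be row $r$ of $(G^\circ)^{-1}\Phi_{K_A}$. It vanishes on the first factor of every term assigned to mode $A$. Using \eqref{eq:allK} again,
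\[
x(A_r)=1,\qquad\norm x\le\frac{\tau_A}{1-3\delta},\qquad|x(\tilde A_r)-1|\le\frac{3\delta}{(1-3\delta)|w_r|}\le\frac{3.07\,\delta}{|w_r|}.
\]
Construct $y$ and $z$ in the other two modes in the same way. The number $p=x(\tilde A_r)\,y(\tilde B_r)\,z(\tilde C_r)$ satisfies $|p-1|\le9.5\,\delta/|w_r|$, and so $p\ge0.93$. The functional $x\otimes y\otimes z$ kills all terms of $T-T'$ except $T_r$ and $T'_r$. Hence $|w_r-\tilde w_rp|\le\delta/(1-3\delta)^3\le1.1\,\delta$, and
\[
|\tilde w_r-w_r|\le\frac{|\tilde w_rp-w_r|+|w_r|\,|1-p|}{p}\le\frac{10.6\,\delta}{0.93}\le12\,\delta .
\]

\noindent\textbf{Summing over the terms.} The last bound holds for every choice of the three disjoint sets. For each $r$, choose them uniformly at random. Then $K_A$ is uniform among the $k_A$-sets containing $r$, so by \eqref{eq:allK2}
\[
\mathbb E\,\norm{(\tilde A-A)W}_F^2=\binom{R-1}{k_A-1}^{-1}\sum_{|K|=k_A}\ \sum_{r\in K}w_r^2\norm{A^K_r-A_r}^2\le\frac R{k_A}\cdot9k_A\delta^2=9R\delta^2 .
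\]
The same holds for $B$ and $C$, so some choice satisfies \eqref{eq:factors}. For that choice, all columns of $\tilde A,\tilde B,\tilde C$ have length at most $1+\sqrt{27R}\,\delta\le1.052$. Changing the weight and then one factor at a time, we obtain
\[
\norm{T'_r-T_r}_F\le14\,\delta+1.11\,|w_r|\big(\norm{\tilde A_r-A_r}+\norm{\tilde B_r-B_r}+\norm{\tilde C_r-C_r}\big).
\]
Therefore $\err\le14\sqrt R\,\delta+1.11\sqrt{3\cdot27R}\,\delta\le25\sqrt R\,\delta$.
\end{proof}

\subsection{A Sharp Permutation Lemma}\label{sec:perm}

We now prove Lemma~\ref{lem:perm}. From the preceding sections we use only \eqref{eq:window} and Lemma~\ref{lem:null}, which hold for any numbering. Write $k=k_C$ and $V_S=\spn C'_S$. For $|S|=k-1$ define
\[
f(S)=\{i\in[R]:\dist(C_i,V_S)\le\nu\}.
\]
We first show that the columns outside $f(S)$ are far from $V_S$.

\begin{lemma}\label{lem:gap}
Let $|S|=k-1$. Then $\dim V_S=|f(S)|=k-1$. There is a linear map $\Theta$ into $\R^{f(S)}$ with $\norm\Theta\le\htau$, such that $\Theta C_i=e_i$ for $i\in f(S)$ and
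\begin{equation}\label{eq:gap}
\htau\cdot\dist(C_j,V_S)\ge\sqrt{1+\norm{\Theta C_j}^2}\qquad\text{for }j\notin f(S).
\end{equation}
In particular $\dist(C_j,V_S)\ge1/\htau>3\nu$ for $j\notin f(S)$.
\end{lemma}
\begin{proof}
By \eqref{eq:null}, every $m$-set $L$ meets $f(S)$. So $|f(S)|\ge R-m+1=k-1$. Take $I\subseteq f(S)$ of size $k-1$, and let $\hat C$ be the matrix of orthogonal projections onto $V_S$ of the columns of $C_I$. For $j\notin I$, the matrix $[\hat C\ \ C_j]$ differs from $C_{I+j}$ by at most $\sqrt R\,\nu\le0.01/\tau_C$ in Frobenius norm. So its $k$th singular value is at least $1/\htau$. In particular the columns of $\hat C$ are a basis of $V_S$.

Let $\Theta$ be the pseudo-inverse of $\hat C$. Then $\norm\Theta\le\htau$, $\Theta C_i=e_i$ for $i\in I$, and $\hat C\Theta$ is the projection onto $V_S$. Applying $[\hat C\ \ C_j]$ to the vector $(-\Theta C_j,1)$ proves \eqref{eq:gap} for all $j\notin I$. Since $3\hd<1$, it follows that $f(S)=I$.
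\end{proof}

\begin{lemma}\label{lem:inj}
The map $f$ is injective.
\end{lemma}
\begin{proof}
Suppose that $f(S)=f(S')=I$. Let $J=[R]\setminus I$, which has size $m-1$, and let $\Theta$ be the map of Lemma~\ref{lem:gap} for $S$. Fix $i\in I$ and a window with $L=J+i$. By Lemma~\ref{lem:null} there are unit vectors $\alpha,\beta\in\R^L$ with $\alpha\perp g_s$ for $s\notin S$ and $\beta\perp h_s$ for $s\notin S'$. Then
\[
v_i:=\alpha^TM\beta=\sum_s\iprod{\alpha,g_s}\iprod{\beta,h_s}\,C'_s\ \in\ V_{S\cap S'} .
\]
We will show that the $k-1$ vectors $v_i$, $i\in I$, are linearly independent. This forces $|S\cap S'|\ge k-1$, that is, $S=S'$.

By \eqref{eq:null} and \eqref{eq:gap}, applied to $S$ and to $S'$,
\[
\sum_{j\in J}\alpha_j^2w_j^2\big(1+\norm{\Theta C_j}^2\big)\le\hd^2\qquad\text{and}\qquad\sum_{j\in J}\beta_j^2\le\hd^2 .
\]
In particular $|\alpha_i\beta_iw_i|\ge1-\hd^2$. By \eqref{eq:window},
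\[
\Theta v_i=\alpha_i\beta_iw_i\,e_i+\sum_{j\in J}\alpha_j\beta_jw_j\,\Theta C_j+\Theta(\alpha^TE\beta).
\]
The middle sum has norm at most $\hd^2$ by Cauchy--Schwarz, and the last term has norm at most $\hd$. So a multiple of $\Theta v_i$ lies within $(\hd^2+\hd)/(1-\hd^2)\le2\delta$ of $e_i$. These multiples form a square matrix within $2\delta\sqrt R<1$ of the identity in Frobenius norm, so they are independent.
\end{proof}

\begin{lemma}\label{lem:star}
For every $U\subseteq[R]$ of size $k-2$, the sets $f(U+s)$, $s\notin U$, have a common subset of size $k-2$.
\end{lemma}
\begin{proof}
Project onto $V_U^\perp$. The columns of $C'_{U+s}$ are independent by Lemma~\ref{lem:gap}, so $V_{U+s}$ becomes a line $\mathcal L_s$. Let $y_i$ be the projection of $C_i$. Then $\dist(y_i,\mathcal L_s)=\dist(C_i,V_{U+s})$.

For each $s\notin U$, choose $i(s)\in f(U+s)$ with $\norm{y_{i(s)}}$ as large as possible. We claim that $i(s)\notin f(U+t)$ for $t\ne s$. Suppose otherwise, and let $\theta$ be the angle between $\mathcal L_s$ and $\mathcal L_t$. The sine of the angle between lines satisfies the triangle inequality, so
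\[
\norm{y_{i(s)}}\sin\theta\le\dist(y_{i(s)},\mathcal L_s)+\dist(y_{i(s)},\mathcal L_t)\le2\nu .
\]
For every $j\in f(U+s)$ we have $\norm{y_j}\le\norm{y_{i(s)}}$, and hence
\[
\dist(y_j,\mathcal L_t)\le\dist(y_j,\mathcal L_s)+\norm{y_j}\sin\theta\le3\nu .
\]
By Lemma~\ref{lem:gap}, $j\in f(U+t)$. Thus $f(U+s)=f(U+t)$, which contradicts Lemma~\ref{lem:inj} and proves the claim.

The $R-k+2$ elements $i(s)$ are therefore distinct, and their complement $U^*$ has size $k-2$. By the claim, $f(U+s)-i(s)\subseteq U^*$. Both sides have size $k-2$, so $U^*\subseteq f(U+s)$ for every $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
By Lemmas~\ref{lem:gap} and~\ref{lem:inj}, $f$ is a bijection of the $(k-1)$-subsets of $[R]$. By Lemma~\ref{lem:star} and the combinatorial Lemma~\ref{lem:johnson}, it is induced by a permutation of $[R]$. Renumber the competing terms so that $f(S)=S$ for all $S$. Then \eqref{eq:adapted} is the last assertion of Lemma~\ref{lem:gap}.
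\end{proof}

\subsection{Higher Order Tensors and Other Norms}\label{sec:higher}

We merge the modes into three groups. For $\Gamma\subseteq[\ell]$, let
\[
U^\Gamma_r=\bigotimes_{j\in\Gamma}U^{(j)}_r,\qquad\tau_\Gamma=\prod_{j\in\Gamma}\tau_j,\qquad k_\Gamma=\min\Big\{R,\ 1+\sum_{j\in\Gamma}(k_j-1)\Big\}.
\]
Lemma~\ref{lem:group} gives a partition of $[\ell]$ into three nonempty sets with $k_{\Gamma_1}+k_{\Gamma_2}+k_{\Gamma_3}\ge2R+2$. Accordingly we view all tensors as having order three. Each $T'_r$ still has rank at most one.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The columns of $U^\Gamma$ have length at most $1$. By Lemma~\ref{lem:kr}, $U^\Gamma$ has robust Kruskal rank at least $k_\Gamma$ with parameter $\sqrt{|\Gamma|}\,\tau_\Gamma$. The product of the three parameters is at most $(\ell/3)^{3/2}\kappa$. Merging modes does not change Frobenius norms, so Theorem~\ref{thm:three} gives the result.
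\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
For each of the three groups $\Gamma$, let $Y_\Gamma\subseteq\bigotimes_{j\in\Gamma}X_j$ be the span of the merged factors of the $R$ true and the $R$ competing terms, with the norm $\norm\cdot_\vee$. Its dimension is at most $2R$. By John's theorem \cite{Joh48}, every $d$-dimensional norm is within a factor $\sqrt d$ of a Euclidean one. So $Y_\Gamma$ has a Euclidean norm with
\[
|y|\le\norm y_\vee\le\sqrt{2R}\,|y| .
\]
We will apply Theorem~\ref{thm:three} in these three Euclidean spaces. Clearly $|U^\Gamma_r|\le1$.

Let $|S|=k_\Gamma$ and $r\in S$. Split $S-r$ into sets $Q_j$, $j\in\Gamma$, with $|Q_j|\le k_j-1$. By the Hahn--Banach theorem, there is a functional on $X_j$ of norm at most $\tau_j$ that is $1$ on $U^{(j)}_r$ and $0$ on $U^{(j)}_s$ for $s\in Q_j$. The product of these functionals shows that $|\alpha_r|\le\tau_\Gamma\norm{\sum_{s\in S}\alpha_sU^\Gamma_s}_\vee$ for all $\alpha\in\R^S$. Hence, in the Euclidean norm, $U^\Gamma$ has robust Kruskal rank at least $k_\Gamma$ with parameter $\sqrt2R\,\tau_\Gamma$. The product of the three parameters is $\kappa'=2^{3/2}R^3\kappa$.

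Next, every $Z\in Y_{\Gamma_1}\otimes Y_{\Gamma_2}\otimes Y_{\Gamma_3}$ satisfies
\begin{equation}\label{eq:compare}
(2R)^{-3/2}\norm Z_F\le\norm Z_\vee\le(2R)^{3/2}\norm Z_F,
\end{equation}
where $\norm Z_\vee$ is the injective norm in all $\ell$ modes. To see this, let $\mathcal P_\Gamma$ be the set of restrictions to $Y_\Gamma$ of products of functionals of norm at most $1$. Its members have Euclidean norm at most $\sqrt{2R}$, which gives the upper bound. The set $\mathcal P_\Gamma$ is symmetric and defines the norm of $Y_\Gamma$, so its closed convex hull is the dual unit ball. That ball contains all functionals of Euclidean norm $1$. So each of the at most $(2R)^3$ entries of $Z$ in orthonormal bases is at most $\norm Z_\vee$ in absolute value, which gives the lower bound.

Thus $\sqrt R\,\kappa'\norm{T-T'}_F\le8R^5\kappa\eps\le\gamma/100$, and Theorem~\ref{thm:three} gives $\err\le200R^5\kappa\eps$. By \eqref{eq:compare} and Cauchy--Schwarz, $\sum_r\norm{T_r-T'_r}_\vee\le(2R)^{3/2}\sqrt R\cdot\err\le600R^7\kappa\eps$.
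\end{proof}

\section{Optimality of the Bounds}\label{sec:lower}

In the first example, one term absorbs a small multiple of many others. These contributions add up coherently, while the changes they cause in the tensor are mutually orthogonal.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $q=\lfloor(R-1)/2\rfloor$, so that $R/2\le2q\le R$. Let $\alpha=4/\tau_A$, $\beta=4/\tau_B$ and $\chi=4/\tau_C$, all at most $1$. In the three modes take orthonormal systems
\[
\{a,a_0,x_s,x'_s\},\qquad\{b,y_0,y_s,y'_s\},\qquad\{c,z_s\},\qquad s\in[q].
\]
Put $a_s=a+\alpha x'_s$, $b_s=b+\beta y'_s$ and $b_0=b+\beta y_0$. For $0\le t\le1/(2q)$ let $\lambda=(1-t)^{-1/2}$, and define $2q+1$ rank-one tensors
\begin{align*}
T_0(t)&=\Big(a_0+2t\sum_{s=1}^qa_s\Big)\otimes b_0\otimes c,\\
T_{s,\pm}(t)&=(a_s\pm\lambda\alpha x_s)\otimes(b_s-tb_0\pm\lambda^{-1}\beta y_s)\otimes(c\pm\lambda\chi z_s).
\end{align*}
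If $R$ is even, add one fixed term made of new unit vectors orthogonal to all of the above. Let $T(t)$ be the sum. The true decomposition is the one at $t=0$, and the competitors are those with $t>0$.

At $t=0$ all factors have length at most $2$. After projecting out $a$, the first factors are orthogonal and have length at least $\alpha$, so their matrix has $\sigma_R\ge\alpha$. In the same way the second factors have $\sigma_R\ge\beta$. Any two third factors span a parallelogram of area at least $\chi$ and form a matrix of norm at most $2$, so they have $\sigma_2\ge\chi/2$. Halving all factors and using weights $8$, we obtain a $(\tau_A,\tau_B,\tau_C;8)$-Kruskal decomposition with $(k_A,k_B,k_C)=(R,R,2)$.

With $u_s=b_s-tb_0$, the terms that are odd in the sign cancel, and
\[
\tfrac12\big(T_{s,+}(t)+T_{s,-}(t)\big)=a_s\otimes u_s\otimes c+\alpha\beta\,x_s\otimes y_s\otimes c+\beta\chi\,a_s\otimes y_s\otimes z_s+\lambda^2\alpha\chi\,x_s\otimes u_s\otimes z_s .
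\]
The change in the first summand is cancelled by the change in $T_0$. The next two summands do not depend on $t$. Since $\lambda^2u_s-b_s=\frac t{1-t}\beta(y'_s-y_0)$, we get
\[
T(t)-T(0)=\frac{2t}{1-t}\,\alpha\beta\chi\sum_{s=1}^qx_s\otimes(y'_s-y_0)\otimes z_s,
\qquad
\eps:=\norm{T(t)-T(0)}_F=\frac{128\sqrt{2q}}{\kappa}\cdot\frac t{1-t}.
\]
As $t$ runs over $(0,1/(2q)]$, $\eps$ takes every positive value up to $128/(\sqrt{2q}\,\kappa)$, which exceeds $8/(\sqrt R\,\kappa)$.

Pairing with $a\otimes b\otimes c$ shows that $T_0(t)$ is at distance at least $2tq$ from $T_0(0)$. Pairing with $a_0\otimes b\otimes c$ shows that it is at distance at least $1\ge2tq$ from every other true term. Since $1-t\ge1/2$,
\[
\err\ge2tq\ge\frac{\sqrt{2q}}{256}\,\kappa\eps\ge\frac{\sqrt R}{400}\,\kappa\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Start with nodes $t_r=r/(2R)$ and weights $w_r=1/R$. Consider the map that sends $(w,t)$ to the moments $\sum_rw_rt_r^i$, $0\le i\le2R-1$. Its Jacobian is invertible, because a nonzero polynomial of degree less than $2R$ cannot have $R$ double roots. So there is a smooth curve $(w(s),t(s))$ through the starting point along which the top moment increases by exactly $s$ and the other moments are constant.

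We claim that $w_1'(0)\ne0$. Let $l$ be the polynomial of degree $R-1$ with $l(t_1)=1$ and $l(t_r)=0$ for $r>1$. Then $l'(t_1)=\sum_{r>1}1/(t_1-t_r)\ne0$. The polynomial $p(t)=\big(1-2l'(t_1)(t-t_1)\big)l(t)^2$ has degree exactly $2R-1$. It equals $1$ at $t_1$ and $0$ at the other nodes, and its derivative vanishes at all nodes. Differentiating $\sum_rw_r(s)p(t_r(s))$ at $s=0$ shows that $w_1'(0)$ is the leading coefficient of $p$, which proves the claim.

For $0<\Delta_j\le1$ put
\[
u^{(j)}(t)=k_j^{-1/2}\big(1,t,\dots,t^{k_j-2},\Delta_jt^{k_j-1}\big),\qquad T(s)=\sum_rw_r(s)\bigotimes_{j=1}^\ell u^{(j)}(t_r(s)).
\]
Vandermonde matrices are invertible, so any $k_j$ of the vectors $u^{(j)}(t_r)$ have least singular value at least $c\Delta_j$, where $c>0$ depends only on $R$. Take $\Delta_j=1/(c\tau_j)$. Then $T(0)$ is $(\tau_1,\dots,\tau_\ell;1/R)$-Kruskal.

Index the coordinates from $0$. The entry $(i_1,\dots,i_\ell)$ of $T(s)$ is a fixed multiple of the moment of order $\sum_ji_j$. Since $\sum_j(k_j-1)=2R-1$, only the last entry depends on $s$. With $\omega=\prod_jk_j^{-1/2}$, this gives $\norm{T(s)-T(0)}_F=\omega|s|\prod_j\Delta_j$. On the other hand, the entry $(0,\dots,0)$ of the first competing term is $\omega w_1(s)$, while that of every true term is $\omega/R$. So $\err\ge\omega|s|\,|w_1'(0)|/2$ for small $s$. The ratio of the two quantities is at least $c^\ell\kappa|w_1'(0)|/2$, and $\ell\le2R-1$.
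\end{proof}

Both estimates in the last proof concern single entries, so they also hold in the spectral norm. Hence the dependence on the $\tau_j$ in Theorem~\ref{thm:norms} is optimal as well.

\section{Polynomial Identifiability of Mixture Models}

\subsection{Multi-view Mixture Model}

Let the hidden state be $r\in[R]$ with probability $w_r$. Given $r$, let the views be independent, with the $j$th view distributed on $[n]$ according to $\mu^{(j)}_r$. The joint distribution of the views is the tensor $T=\sum_rw_r\,\mu^{(1)}_r\otimes\dots\otimes\mu^{(\ell)}_r$.

\begin{corollary}\label{cor:mv}
Suppose that all $w_r\ge\gamma$. Suppose that each $\mu^{(j)}_r$ is at $\ell_1$ distance at least $1/\tau_j$ from the span of any $k_j-1$ other vectors $\mu^{(j)}_s$, where $1\le k_j\le R$ and $\sum_jk_j\ge2R+\ell-1$. For $\eta,\beta\in(0,1)$, there is an estimator that uses
\[
N=O\Big(\frac{R^{14}\kappa^2\,(\ell n+\log(1/\beta))}{\gamma^2\eta^2}\Big)
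\]
samples and, with probability at least $1-\beta$, returns parameters that after renumbering satisfy $|\tilde w_r-w_r|\le\eta w_r$ and $\norm{\tilde\mu^{(j)}_r-\mu^{(j)}_r}_1\le\eta$ for all $r$ and $j$.
\end{corollary}

Since $\norm\cdot_1\ge\norm\cdot_2$, the hypothesis follows from the usual robust Kruskal condition.

\begin{proof}
Let each $X_j$ be $\R^n$ with the $\ell_1$ norm, and let $\hat T$ be the empirical distribution. The supremum defining $\norm{\hat T-T}_\vee$ is attained at one of $2^{\ell n}$ tuples of sign vectors. For each tuple, the value is the deviation of an average of $N$ independent $\pm1$ variables from its mean. By Hoeffding's inequality, $\norm{\hat T-T}_\vee\le t$ except with probability $2^{\ell n+1}e^{-Nt^2/2}$. Take $t=\gamma\eta/(2400R^7\kappa)$, so that this probability is at most $\beta$.

Return an $R$-component model whose distribution $T'$ minimizes $\norm{T'-\hat T}_\vee$; it exists by compactness. Then $\norm{T-T'}_\vee\le2t$, and Theorem~\ref{thm:norms} gives $\norm{T_r-T'_r}_\vee\le\gamma\eta/2$ for all $r$. Contract with the all-ones vector in every mode, or in every mode except the $j$th. This shows that $|\tilde w_r-w_r|$ and $\norm{\tilde w_r\tilde\mu^{(j)}_r-w_r\mu^{(j)}_r}_1$ are both at most $\gamma\eta/2$. Hence $w_r\norm{\tilde\mu^{(j)}_r-\mu^{(j)}_r}_1\le\gamma\eta$.
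\end{proof}

\subsection{Mixtures of Product Distributions}

Now let there be $\ell=2R-1$ binary views. The model is \emph{$\zeta$-separated} if, for each view, the $R$ conditional means differ pairwise by at least $\zeta$. Gordon, Jahn, Mazaheri, Rabani and Schulman \cite{GJMRS24} gave an algorithm whose sample complexity depends on $\zeta$ as $(1/\zeta)^{O(R)}$, and a lower bound of $(1/(R\zeta))^{\Omega(R)}$. We obtain the exact exponent.

\begin{corollary}
For $\zeta$-separated models with weights at least $\gamma$, $O(R^{15}\zeta^{-(4R-2)}/(\gamma\eta)^2)$ samples suffice to estimate all parameters within $\eta$ with probability $0.9$. Conversely, fix $R\ge2$, $\gamma=1/(2R)$ and a sufficiently small $\eta$. Then $\Omega(\zeta^{-(4R-2)})$ samples are necessary as $\zeta\to0$.
\end{corollary}
\begin{proof}
The functional $(1-p',-p')$ has sup norm at most $1$, vanishes on $(p',1-p')$, and takes the value $p-p'$ on $(p,1-p)$. So Corollary~\ref{cor:mv} applies with $k_j=2$ and $\tau_j=1/\zeta$.

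For the converse, take the curve $(w(s),t(s))$ from Section~\ref{sec:lower}. Fix a small $s\ne0$ for which $w_1(s)\ne1/R$, the weights are at least $1/(2R)$, and the nodes lie in $[0,1]$ with gaps at least $1/(4R)$. Let $\Delta=4R\zeta\le1/4$. Compare the models at $0$ and at $s$ in which every view has conditional mean $\frac12+\Delta t_r$. Both are $\zeta$-separated, and under any matching their weights differ by a positive constant that is independent of $\zeta$. Each outcome has probability at least $4^{-\ell}$ in both models, and by moment matching the two probabilities differ by exactly $|s|\Delta^{2R-1}$. The $\chi^2$ divergence is therefore $O_R(\zeta^{4R-2})$, so telling the models apart takes $\Omega_R(\zeta^{-(4R-2)})$ samples.
\end{proof}

\section{Discussion and Open Problems}

Theorems~\ref{thm:three} and~\ref{thm:lower}(a) determine the best bound in order three that depends only on $R$ and the $\tau_j$. A finer bound could also depend on the individual Kruskal ranks. Our example for the factor $\sqrt R$ has ranks $(R,R,2)$. For other ranks, and for higher orders, we have proved only that the exponents of $\eps$ and of the $\tau_j$ are optimal.

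\begin{question}
Is the factor $\sqrt R$ needed when $k_A=k_B=k_C=(2R+2)/3$?
\end{question}

It would also be interesting to find the right power of $R$ in Theorem~\ref{thm:norms}, since this would carry over to the sample bound in Corollary~\ref{cor:mv}.

\begin{thebibliography}{GJMRS24}

\bibitem[AMR09]{AMR09} E.~S. Allman, C.~Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.

\bibitem[AY23]{AY23} A.~Auddy and M.~Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications. \emph{Inf. Inference} 12, 2023.

\bibitem[BCMV14]{BCMV14} A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014.

\bibitem[BCV14]{BCV14} A.~Bhaskara, M.~Charikar and A.~Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. \emph{COLT}, 2014. Numbering refers to arXiv:1304.8087.

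\bibitem[BL26]{BL26} A.~Taveira Blomenhofer and B.~Lovitz. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562, 2026.

\bibitem[BV18]{BV18} P.~Breiding and N.~Vannieuwenhoven. The condition number of join decompositions. \emph{SIAM J. Matrix Anal. Appl.} 39, 2018.

\bibitem[Der13]{Der13} H.~Derksen. Kruskal's uniqueness inequality is sharp. \emph{Linear Algebra Appl.} 438, 2013.

\bibitem[DL13]{DL13} I.~Domanov and L.~De~Lathauwer. On the uniqueness of the canonical polyadic decomposition of third-order tensors, Parts I and II. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.

\bibitem[EDL22]{EDL22} E.~Evert and L.~De~Lathauwer. Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.

\bibitem[GJMRS24]{GJMRS24} S.~L. Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani and L.~J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. \emph{COLT}, 2024. arXiv:2309.13993.

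\bibitem[GVX14]{GVX14} N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.

\bibitem[Joh48]{Joh48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.

\bibitem[Kru77]{Kru77} J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.

\bibitem[LP23]{LP23} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11, 2023.

\bibitem[LuY26]{LuY26} S.~Luo and Z.~Yang. A symmetric eigenvalue lower bound for Hadamard products. arXiv:2611.30893, 2026.

\bibitem[LyY25]{LyY25} Y.~Lyu and P.~Yang. Identifiability and estimation in high-dimensional nonparametric latent structure models. \emph{COLT}, 2025.

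\bibitem[Rho10]{Rho10} J.~A. Rhodes. A concise proof of Kruskal's theorem on tensor decomposition. \emph{Linear Algebra Appl.} 432, 2010.

\bibitem[RSS14]{RSS14} Y.~Rabani, L.~J. Schulman and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. \emph{ITCS}, 2014.

\bibitem[SB00]{SB00} N.~D. Sidiropoulos and R.~Bro. On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{J. Chemometrics} 14, 2000.

\bibitem[Siv26]{Siv26} S.~Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization. arXiv:2609.13693, 2026.

\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}

The first lemma is a form of the standard description of the automorphisms of Johnson graphs.

\begin{lemma}\label{lem:johnson}
Let $1\le t\le R-1$, and let $f$ be a bijection of the $t$-subsets of $[R]$. Suppose that for every $(t-1)$-set $U$, the sets $f(U+s)$, $s\notin U$, have a common subset of size $t-1$. Then there is a permutation $\pi$ of $[R]$ with $f(S)=\pi(S)$ for all $S$.
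\end{lemma}
\begin{proof}
We use induction on $t$. The case $t=1$ is trivial, so let $t\ge2$. Call the family of $t$-sets containing $U$ the \emph{star} of $U$. It has $R-t+1\ge2$ members, and their intersection is $U$. By hypothesis, $f$ maps the star of $U$ into, and hence onto, the star of a unique $(t-1)$-set $g(U)$. Since $f$ is a bijection, $g$ is injective, and so it is a bijection of the $(t-1)$-sets.

We check the hypothesis for $g$. Let $|D|=t-2$. For distinct $a,b\notin D$, the sets $g(D+a)$ and $g(D+b)$ are distinct subsets of $f(D+a+b)$, so
\begin{equation}\label{eq:union}
g(D+a)\cup g(D+b)=f(D+a+b).
\end{equation}
Fix $a,b$ and write $g(D+a)=X+x$ and $g(D+b)=X+y$, where $|X|=t-2$. For any further $c\notin D$, \eqref{eq:union} shows that $g(D+c)$ misses exactly one element of $X+x$ and exactly one element of $X+y$. Suppose that it misses some $z\in X$. Then $g(D+c)=X-z+x+y$, and \eqref{eq:union} gives $f(D+a+c)=f(D+a+b)$, which is impossible. So $X\subseteq g(D+c)$ for all $c\notin D$.

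By induction $g$ is induced by a permutation, and by \eqref{eq:union} so is $f$.
\end{proof}

The remaining lemmas use the notation of Section~\ref{sec:higher}.

\begin{lemma}\label{lem:group}
Suppose $1\le k_j\le R$ and $\sum_jk_j\ge2R+\ell-1$. Then $[\ell]$ has a partition into three nonempty sets with $k_{\Gamma_1}+k_{\Gamma_2}+k_{\Gamma_3}\ge2R+2$.
\end{lemma}
\begin{proof}
Put $d_\Gamma=k_\Gamma-1$. For disjoint groups, $d_{\Gamma\cup\Gamma'}=\min\{R-1,\ d_\Gamma+d_{\Gamma'}\}$. Start with singletons, for which $\sum d_\Gamma\ge2R-1$. While there are at least four groups, merge the two with the smallest values of $d$. If these values add up to at most $R-1$, the total is unchanged. Otherwise the merged group has value $R-1$, and two other groups have values adding up to at least $R$. In both cases the total remains at least $2R-1$.
\end{proof}

\begin{lemma}\label{lem:kr}
If $\krk{\tau_j}(U^{(j)})\ge k_j\ge1$ for all $j\in\Gamma$, then $\krk{\sqrt{|\Gamma|}\,\tau_\Gamma}(U^\Gamma)\ge k_\Gamma$.
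\end{lemma}
\begin{proof}
By lowering the $k_j$, we may assume $k_\Gamma=1+\sum_{j\in\Gamma}(k_j-1)$. Say $\Gamma=[t]$ and $k_1$ is the largest, so that $k_\Gamma\le tk_1$. Let $|S|=k_\Gamma$ and $Z=\sum_{r\in S}\alpha_rU^\Gamma_r$. Let $K\subseteq S$ index the $k_1$ coefficients of largest absolute value, so that $\norm\alpha^2\le t\norm{\alpha_K}^2$. Split $S\setminus K$ into sets $Q_2,\dots,Q_t$ with $|Q_j|=k_j-1$.

Apply the pseudo-inverse of $U^{(1)}_K$ to the first mode of $Z$, and project mode $j\ge2$ orthogonally to $\spn U^{(j)}_{Q_j}$. The result has norm at most $\tau_1\norm Z_F$. The terms outside $K$ vanish. The term $r\in K$ becomes $\alpha_re_r\otimes v_r$ with $\norm{v_r}\ge1/(\tau_2\cdots\tau_t)$, and these terms are orthogonal. Hence $\norm{\alpha_K}\le\tau_\Gamma\norm Z_F$, and so $\norm\alpha\le\sqrt t\,\tau_\Gamma\norm Z_F$.
\end{proof}

\end{document}
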